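# With Unrestricted Striping, No Algorithm Approximates the Minimum Storage for a Service Rate Region within a Factor $1+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic design problem for service rate regions is to find the least storage that serves a given finite set of demand vectors. We study this problem when objects may be striped into any number of chunks and each chunk request is served separately. We prove that there is an absolute constant $c>0$ such that no algorithm, whatever its running time, approximates the optimum within a factor $1+c$ on all inputs. This holds for arbitrary codes over arbitrary finite alphabets, and also for linear codes over any fixed finite field with at least five elements. It remains true if a small fixed fraction of the demand may be dropped. Consequently, every mechanically generated family of converse bounds misses the optimum by a constant factor on some input. The number of objects and the demands in our instances are unbounded, and we do not estimate $c$. The proof combines a rigidity theorem for nearly optimal storage schemes with the undecidability of tailored nonlocal games, due to Bowen, Chapman and Vidick.

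## I. Introduction

A storage system must be laid out before its designer knows which objects will be popular. Aktaş, Joshi, Kadhe, Kazemi and Soljanin [1] proposed to judge a layout by its *service rate region*, the set of request rates that it can support. They asked how few servers can cover a prescribed region. They also asked what changes when objects are striped, that is, cut into chunks that are coded and placed on different nodes.

One would like a formula, a hierarchy of linear programs converging to the optimum, or at least a bound on how finely the data must be striped. We show that none of these exists in general. There is a fixed accuracy that no algorithm attains.

**Motivating Example.** Place five objects on a cycle. At any time one object is requested at rate $2$, its two neighbours are idle, and the other two are requested at rate $1$. Each node serves requests at rate $1$. Storing the five objects together with $x_1+x_2$, $x_3+x_4$ and a second copy of $x_5$ serves all five demands with eight units of storage.

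Now cut object $i$ into halves $x_i^-$ and $x_i^+$. Store the ten halves and the five sums $x_i^++x_{i+1}^-$. The same demands are served with $7.5$ units. The saving comes from matching the chunks of different objects. We will construct demands that force a nearly optimal scheme to contain such matchings, and force the matchings to satisfy prescribed equations.

**Related Previous Work.** Kazemi, Kurz, Soljanin and Sprintson [2] expressed the unstriped covering problem for binary linear codes as an integer program, derived lower bounds, and solved the case of two objects. Further bounds appear in [3], [4]. For a fixed field and a fixed number of chunks, exhaustive search solves the problem.

Exact solvability is undecidable for network coding [5] and for multilinear matroid representation [6]. Those theorems use unbounded alphabets and do not exclude approximation. Uncomputability of capacity is known for channels with memory [7], and a recent preprint treats Gaussian networks [8]. Our systems are static and noiseless, our gap is a constant factor, and our achievability scheme is linear over a field as small as $\mathbb F_5$.

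Our source of undecidability is the main theorem of the preprint [11], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [9]. We use it as a black box. We also use the notion of a subgroup test from [10]. Other borrowed techniques are credited where they appear.

**Goals and Organization of this paper.** Section II gives the model and Section III states the results. Section IV proves a converse for arbitrary codes. Section V shows that schemes nearly meeting this converse contain systems of perfect matchings. Section VI produces undecidable tests on permutations, each check of which has constant size. Section VII converts these tests into storage problems. Section VIII lists open problems.

**How to read this paper.** Sections IV and V contain the storage arguments and are elementary. Section VI is independent of them. A reader who accepts Proposition 2 can skip the rest of that section.

## II. Distributed Service Model

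### A. Data Storage Model

Each of $k$ objects is cut into $M$ chunks. A chunk $u$ has a value $x_u$ in a finite alphabet $\Sigma$, where $|\Sigma|\ge2$. An *$M$-chunk scheme* with $n$ nodes is a list of functions $y_1,\dots,y_n:\Sigma^{kM}\to\Sigma$. Its *cost* is $n/M$, the storage measured in objects. The scheme is *$\mathbb F_q$-linear* if $\Sigma=\mathbb F_q$ and every $y_j$ is linear.

The *support* $S_j$ of node $j$ is the set of chunks on which $y_j$ depends. The node is *bijective in $u$* if $y_j$ is a bijective function of $x_u$ for every fixed value of the other chunks. A set $R$ of nodes is a *recovery set* for $u$ if $x_u$ is a function of $(y_j)_{j\in R}$.

### B. Data Access Model

A request for an object generates one request for each of its chunks. Thus a demand vector $\lambda\in\mathbb R_{\ge0}^k$ gives the rate $\lambda_u=\lambda_i$ to every chunk $u$ of object $i$. For a set $V$ of chunks, put $\lambda(V)=\sum_{u\in V}\lambda_u$.

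An *allocation* splits each $\lambda_u$ among recovery sets for $u$. The *load* of a node is the total rate assigned to sets that contain it. The scheme *serves* $\lambda$ if some allocation gives every node load at most $1$. The allocation is *integral* if all its rates are integers.

For $M=1$ this is the model of [1]. For larger $M$, a node has a $1/M$ share of the storage and bandwidth of a server. Equivalently, the system holds $kM$ unstriped files in $k$ popularity groups of equal size.

## III. The Covering Problem: Main Results

A *demand set* $\mathcal D$ is a finite set of nonnegative integer vectors, not all zero. A scheme that serves every vector in $\mathcal D$ also serves their convex hull. Let $\rho(\mathcal D)$ be the infimum of the costs of such schemes, over all $M$ and $\Sigma$. Let $\rho_q(\mathcal D)$ be the infimum over $\mathbb F_q$-linear schemes.

**Theorem 1.** *There is an absolute rational constant $c>0$ such that no algorithm, given a demand set $\mathcal D$ and a rational $B>0$, distinguishes the following two cases.*

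- **Yes.** *For some $M$ and every prime power $q\ge5$, an $\mathbb F_q$-linear $M$-chunk scheme of cost at most $B$ serves $\mathcal D$. Each node combines at most three chunks, and the allocations are integral.*
- **No.** *For every $M$ and every finite alphabet, no scheme of cost at most $(1+2c)B$ serves all the vectors $(1-2c)\lambda$, $\lambda\in\mathcal D$.*

Here the algorithm need only halt and be correct on inputs that satisfy one of the two cases.

**Corollary 1.** *Let $\varrho$ be either $\rho$, or $\rho_q$ for a fixed prime power $q\ge5$.*

1. *No algorithm computes from $\mathcal D$ a number between $\varrho(\mathcal D)$ and $(1+c)\varrho(\mathcal D)$.*
2. *Suppose an algorithm lists, for each $\mathcal D$, a possibly infinite sequence of rational lower bounds on $\varrho(\mathcal D)$. Then for some $\mathcal D$ all of these bounds are at most $\varrho(\mathcal D)/(1+c)$.*
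3. *For fixed $q\ge5$, no computable function of $\mathcal D$ bounds the number of chunks that an $\mathbb F_q$-linear scheme needs in order to reach cost $(1+c)\rho_q(\mathcal D)$.*

*Proof.* A number as in 1) is at most $(1+c)B$ in the Yes case and at least $(1+2c)B$ in the No case. This proves 1).

Schemes can be enumerated, and a linear program checks whether a given scheme serves $\mathcal D$. If 2) failed, we could enumerate schemes and bounds until some feasible cost fell below $1+c$ times some bound. If 3) failed, we could search all linear schemes with at most the stated number of chunks. Either procedure would contradict 1). ∎

The proof of Theorem 1 has the following parts.

| Technique | Results | Description |
|---|---|---|
| Random subsets | Lemmas 1, 2 | A converse for arbitrary codes |
| Matchings on graphs | Proposition 1, Theorem 2 | Cheap schemes correspond to consistent matchings |
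| Linearity testing | Proposition 2 | Undecidable tests of constant width and gap |
| Triangulation | Proposition 3 | Tests become conditions on matchings |

## IV. A Converse Using Random Subsets

Partition the chunks into *classes* $X_1,\dots,X_m$. For $U\subseteq[m]$, put $X_U=\bigcup_{a\in U}X_a$.

### A. Small Recovery Sets

**Lemma 1.** *Let $V$ be a set of chunks, let $R$ be a recovery set for $u\in V$, and let $R_V$ consist of the nodes of $R$ whose supports meet $V$.*

1. *Some node of $R_V$ has $u$ in its support.*
2. *If $R_V=\{j\}$, then $S_j\cap V=\{u\}$ and $j$ is bijective in $u$.*
3. *Suppose $R_V=\{j,j'\}$. Suppose each of these nodes depends on at least two chunks of $V$ and is bijective in every chunk of its support. Then $S_j$ and $S_{j'}$ agree on $V\setminus\{u\}$.*

*Proof.* Part 1) is immediate.

For 2), fix the chunks outside $V$ arbitrarily. Then $x_u=f(y_j)$ for a map $f:\Sigma\to\Sigma$. This map is onto, so it is a bijection, and $y_j=f^{-1}(x_u)$.

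For 3), suppose $v\in V\setminus\{u\}$ lies in $S_j\setminus S_{j'}$, and fix the chunks outside $V$. Take two data vectors with the same value of $y_{j'}$. By changing $x_v$ in one of them, we can make their values of $y_j$ equal as well. They therefore have the same $x_u$. So $y_{j'}$ alone determines $x_u$. As in 2), it then depends on no other chunk of $V$, a contradiction. ∎

### B. Weights of Nodes

The *type* of a node is the set of classes that meet its support. A node is *simple at $a$* if it depends on exactly one chunk of $X_a$ and is bijective in that chunk. For a node $j$ of type $\sigma$, define

$$
w_U(j)=\begin{cases}0&\text{if }\sigma\cap U=\emptyset,\\ 1&\text{if }\sigma\cap U=\{a\}\text{ and }j\text{ is simple at }a,\\ 1/2&\text{otherwise.}\end{cases}
$$

Let $\omega_U(\sigma)$ be $0$, $1$ or $1/2$ according as $|\sigma\cap U|$ is $0$, $1$ or larger. Then $w_U(j)\le\omega_U(\sigma)$.

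**Lemma 2.** *Every recovery set for a chunk of $X_U$ has total weight at least $1$. Hence every served demand satisfies*

$$\lambda(X_U)\le\sum_jw_U(j).\tag{1}$$

*Choose $t$ uniformly in $[0,1]$, and omit each class from $U$ independently with probability $t$. If the type of $j$ has $d\ge1$ classes, and $j$ fails to be simple at $b$ of them, then*

$$\mathbb E\,w_U(j)=\frac12-\frac{b}{2d(d+1)}.\tag{2}$$

*Also, $\mathbb E\,\omega_U(\sigma)=1/2$ for every nonempty $\sigma$.*

*Proof.* The first claim follows from parts 1) and 2) of Lemma 1. Summing it over an allocation gives (1).

A set of $d$ classes misses $U$ with probability $\int_0^1t^d\,dt=1/(d+1)$. It meets $U$ in exactly one specified class with probability $\int_0^1(1-t)t^{d-1}\,dt=1/(d(d+1))$. Both expectations follow. ∎

### C. Summary

Inequality (1) applies the capacity count of [1, Theorem 1] after making the classes outside $U$ free. Averaging over subsets was used in [2] for binary linear codes. The distribution in Lemma 2 gives equal weight to all nonempty types, and the resulting bound holds for every code.

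## V. Rigidity of Storage Schemes Using Matchings on Graphs

### A. Frames and Configurations

**Definition 1.** A *$\Delta$-frame* consists of a simple graph on $[m]$ without isolated vertices, a family of its $3$-cliques called *triangles*, and a vertex $h$ called the *hub*. We require the following.

- **(F1)** Every vertex other than $h$ has at most $\Delta$ neighbours.
- **(F2)** The graph has no $4$-clique and has a proper $4$-colouring.
- **(F3)** Each triangle can be assigned one of its sides so that no edge is assigned twice.
- **(F4)** For every real function $f$ on the neighbours of $h$, there is a number $\bar f$ with
$$\sum_a|f(a)-\bar f|\le\Delta\sum_{\text{triangles }\{h,a,b\}}|f(a)-f(b)|.$$

A *cell* is a single vertex, an edge or a triangle, regarded as a subset of $[m]$. We identify vertices with classes and give every class $N$ chunks.

A *labelling* gives each $u\in X_a$ a set $\ell(u)$ of triangles containing $a$. It is *balanced* if, for every triangle $\tau$, the three classes of $\tau$ have equally many chunks carrying $\tau$, and this number is $N$ when $h\in\tau$.

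**Definition 2.** A *configuration* chooses a perfect matching between $X_a$ and $X_b$ for every edge $\{a,b\}$. A *block* of an edge is a matched pair. A *block* of a triangle $\tau$ is a triple of pairwise matched chunks that all carry $\tau$. A *violation* is a pair $(u,\tau)$ such that $\tau\in\ell(u)$ but $u$ lies in no block of $\tau$.

### B. The Demand Vectors

Fix a frame and a balanced labelling. Let $D_a$ be twice the number of edges and triangles containing $a$. For $u\in X_a$ and a cell $\tau\ni a$, define the target degree

$$g_\tau(u)=\begin{cases}D_a&\text{if }\tau=\{a\},\\2&\text{if }\tau\text{ is an edge or }\tau\in\ell(u),\\0&\text{otherwise.}\end{cases}$$

The sum $\nu_\tau=\sum_{u\in X_a}g_\tau(u)$ does not depend on $a\in\tau$. Put $\nu_\sigma=0$ when $\sigma$ is not a cell, and put $\nu=\sum_\tau\nu_\tau$. In this section, implied constants depend only on $\Delta$. Thus $\nu=\Theta(mN)$.

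**Definition 3.** A *plan* $P=(U,\varphi,\psi)$ consists of:

- a set $U\subseteq[m]$;
- distinct sides $\varphi(\tau)\subset\tau$ for the triangles $\tau\subseteq U$;
- a class $\psi(\tau)\in\tau\cap U$ for each cell $\tau$ with $|\tau\cap U|=2$.

By (F3), every $U$ belongs to some plan. The demand $\lambda^P$ is zero outside $X_U$. For $u\in X_a$ with $a\in U$, it is

$$
\lambda^P_u=\sum_{\tau\cap U=\{a\}}g_\tau(u)+\sum_{\tau\setminus\varphi(\tau)=\{a\}}g_\tau(u)+\frac12\sum_{\psi(\tau)=a}g_\tau(u)-\frac12\sum_{\psi(\varphi(\tau))=a}g_\tau(u).\tag{3}
$$

The second and fourth sums run over triangles inside $U$. This demand is an integer between $0$ and $2D_a$, and it depends only on $P$, $a$ and $\ell(u)$. Summing (3) gives

$$\lambda^P(X_U)=\sum_\tau\nu_\tau\,\omega_U(\tau).\tag{4}$$

By Lemma 2, serving all plans requires at least $\nu$ nodes.

### C. Achievability

**Proposition 1.** *Suppose some configuration has no violations. Then, for every prime power $q\ge5$, an $\mathbb F_q$-linear scheme with $\nu$ nodes serves every $\lambda^P$ integrally. Each node combines at most three chunks.*

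*Proof.* Identify the four colours in (F2) with distinct nonzero field elements. Let $\theta_u$ be the colour of the class of $u$. Store $D_a$ copies of each chunk of $X_a$. For each block $C$, store the two sums

$$\sum_{u\in C}x_u,\qquad\sum_{u\in C}\theta_ux_u.$$

Given a plan, let every chunk of $X_U$ use its own copies. Use the two nodes of a block of $\tau$ as follows.

1. If $\tau\cap U=\{a\}$, combine each node with copies of the other chunks of the block. This delivers rate $2$ to its chunk in $X_a$.
2. If $\tau$ is a triangle inside $U$, subtract from each node the corresponding node of the side $\varphi(\tau)$. This delivers rate $2$ to the opposite chunk.
3. If $|\tau\cap U|=2$ and the nodes were not used in 2), use them together, with a copy of the third chunk if there is one. The two equations are independent because the colours differ. Deliver rate $1$ to the chunk in class $\psi(\tau)$.

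These deliveries add up to (3). Each coded node is used at most once. A chunk in a class $a\notin U$ is needed at most $D_a$ times. ∎

### D. Converse

**Theorem 2.** *Fix a $\Delta$-frame and a balanced labelling. Let $0<\eta\le1/8$ and $\varepsilon=\eta^6$. Suppose a scheme over any finite alphabet has at most $(1+\varepsilon)\nu$ nodes and serves $(1-\varepsilon)\lambda^P$ for every plan $P$. Then some configuration has $O(\eta mN)$ violations, where the implied constant depends only on $\Delta$.*

*Proof.* Call a quantity *small* if it is $O(\eta\nu)$.

**Step 1: Numbers of nodes of each type.** Let $n_\sigma$ count the nodes of type $\sigma$, and put $e_\sigma=n_\sigma-\nu_\sigma$. We show that $\sum_\sigma|e_\sigma|$ is small.

For $W=[m]\setminus U$, define

$$s(W)=2\varepsilon\nu+2\sum_\sigma e_\sigma\,\omega_U(\sigma).$$

By (1) and (4), $s(W)\ge0$ for every $W$. We have the identity

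$$2\omega_U(\sigma)=1+\sum_{a\in\sigma}\mathbf 1[\sigma\setminus\{a\}\subseteq W]-(|\sigma|+1)\mathbf 1[\sigma\subseteq W].$$

Therefore $s(W)=\sum_{\sigma\subseteq W}\kappa_\sigma$, where $\kappa_\emptyset=s(\emptyset)$ and

$$\kappa_\sigma=\sum_{a\notin\sigma}e_{\sigma\cup\{a\}}-(|\sigma|+1)e_\sigma\qquad(\sigma\ne\emptyset).\tag{5}$$

Since $\sum|e_\sigma|\le3\nu$, we have $\sum_{|\sigma|=r}|\kappa_\sigma|\le3(r+1)\nu$ for $r\ge1$.

Under the distribution of Lemma 2, $\mathbb E\,s\le3\varepsilon\nu$. Hence there is a $t\in[\eta,2\eta]$ for which the conditional mean of $s$ is at most $3\varepsilon\nu/\eta$. Let $W'$ contain each class other than $h$ independently with probability $t$. Both states of the hub have probability at least $\eta$. So, for $H=\emptyset$ and for $H=\{h\}$,

$$\mathbb E\,s(H\cup W')\le3\eta^4\nu.\tag{6}$$

Write $s(H\cup W')=\sum_{\sigma\subseteq W'}\kappa^H_\sigma$. Then $\kappa^\emptyset_\sigma=\kappa_\sigma$ and $\kappa_\sigma^{\{h\}}=\kappa_\sigma+\kappa_{\sigma\cup\{h\}}$. The left side of (6) is $s(H)+O(t\nu)$. Thus $\kappa_{\{h\}}=s(\{h\})-s(\emptyset)$ is small.

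Let $\mathcal F$ be a family of disjoint cells that avoid $h$ and have the same size $r\le3$. Choose signs $\xi_\tau\in\{\pm1\}$. Independently for each $\tau\in\mathcal F$, change the law of $W'\cap\tau$ by adding $\xi_\tau(-1)^{r-|\sigma|}t^r$ to the probability of each $\sigma\subseteq\tau$. The result is a probability law, because each original probability is at least $t^r$. Under the new law, for every set $\sigma$ avoiding $h$,

$$\Pr[\sigma\subseteq W']=t^{|\sigma|}\prod_{\tau\in\mathcal F,\ \tau\subseteq\sigma}(1+\xi_\tau)\le(2t)^{|\sigma|}.$$

Since $s\ge0$ and $2t\le1/2$, comparison with (6) gives

$$0\le3\eta^4\nu+t^r\sum_{\tau\in\mathcal F}\xi_\tau\kappa^H_\tau+O(t^{r+1}\nu).$$

Choosing each $\xi_\tau$ opposite in sign to $\kappa_\tau^H$ shows that $\sum_{\tau\in\mathcal F}|\kappa_\tau^H|$ is small. By (F1), the cells avoiding $h$ split into $O(1)$ such families. Using both values of $H$, we conclude that $\sum_{\text{cells}}|\kappa_\tau|$ is small.

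Only a cell can have $e_\sigma<0$. Put $T_r=\sum_{|\sigma|=r}\max(-e_\sigma,0)$, so that $T_4=0$. Solving (5) for $e_\sigma$ and summing the negative parts over cells of size $r$ gives $T_r\le T_{r+1}+O(\eta\nu)$. Thus $T_3$, $T_2$ and $T_1$ are small. Since $\sum e_\sigma\le\varepsilon\nu$, the sum $\sum|e_\sigma|$ is small.

Call a node *regular* if its type is a cell and it is simple at every class of its type. Averaging (1) gives $\sum_j\mathbb E\,w_U(j)\ge(1-\varepsilon)\nu/2$. By (2), at most $24\varepsilon\nu$ nodes whose types are cells fail to be regular. Hence the number of irregular nodes is small.

**Step 2: Shape of an allocation.** Fix a plan and an allocation of $(1-\varepsilon)\lambda^P$. Step 1 and (4) give

$$\sum_jw_U(j)\le\lambda^P(X_U)+O(\eta\nu).$$

Every set used has weight at least $1$, so the sets of weight at least $3/2$ carry small total rate. Delete these sets, and also all sets containing an irregular node. The deleted rate is small. So is the total capacity now unused on nodes of positive weight.

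By Lemma 1, a retained set serving $u$ has one of four shapes. We list the nonempty sets $S_j\cap X_U$ of its nodes.

- **(a)** The single set $\{u\}$.
- **(b)** Two copies of $\{u,v\}$.
- **(c)** The sets $\{u,v,v'\}$ and $\{v,v'\}$.
- **(d)** Two copies of $\{u,v,v'\}$.

Each plan that we use introduces a small error, so we must use only $O(1)$ plans. Call a family of subsets of $[m]$ *scattered* if all or none of them contain $h$ and, after $h$ is removed, they are disjoint with no edges between them. A cell inside their union lies inside one member.

**Step 3: Degrees of chunks.** Let $d_\tau(u)$ count the regular nodes of type $\tau$ that depend on $u$. Put $\delta_\tau(u)=d_\tau(u)-g_\tau(u)$.

Suppose $A\subseteq U$, and suppose the last three sums in (3) are empty for every $a\in A$. We claim that

$$\sum_{a\in A}\sum_{u\in X_a}\Big|\sum_{\tau\cap U=\{a\}}\delta_\tau(u)\Big|\quad\text{is small.}\tag{7}$$

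The inner sum is the number of regular nodes with $S_j\cap X_U=\{u\}$, minus $\lambda_u^P$. Retained sets use these nodes only to serve $u$. Hence the positive parts of the inner sums are bounded by unused capacity. Their signed total is small by Step 1. This proves (7).

Consider all pairs $(a,\sigma)$ with $\sigma$ a cell and $a\in\sigma\setminus\{h\}$. By (F1), they split into $O(1)$ groups in each of which the sets $\sigma$ are scattered. For one group, let $U$ be the union of the sets $\sigma$, and let $A$ consist of the classes $a$. For a triangle $\sigma$, choose a side $\varphi(\sigma)$ containing $a$. Choose every value of $\psi$ outside $A$, which is possible because $A$ is independent. A cell containing $a$ meets $U$ only within $\sigma$. So (7) shows that

$$\sum_{(a,\sigma)}\sum_{u\in X_a}\Big|\sum_{\tau\cap\sigma=\{a\}}\delta_\tau(u)\Big|\quad\text{is small.}$$

Inclusion–exclusion gives

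$$\sum_{\tau\supseteq\sigma}\delta_\tau(u)=\sum_{a\in\sigma'\subseteq\sigma}(-1)^{|\sigma'|-1}\sum_{\tau\cap\sigma'=\{a\}}\delta_\tau(u).$$

Applying this first to triangles and then to edges, we find that

$$\sum_{|\tau|\ge2}\ \sum_{u\in X_{\tau\setminus\{h\}}}|\delta_\tau(u)|\quad\text{is small.}\tag{8}$$

For the hub, choose an independent set $J$ containing at least a $1/(\Delta+1)$ fraction of its neighbours. Apply (7) with $A=\{h\}$, once for $U=\{h\}$ and once for $U=\{h\}\cup J$, with $\psi$ taking values in $J$. Neither set contains a triangle. Subtracting the two inner sums shows that

$$\sum_{u\in X_h}\Big|\sum_{\tau\ni h,\ \tau\cap J\ne\emptyset}\delta_\tau(u)\Big|\quad\text{is small.}\tag{9}$$

**Step 4: Alignment of supports.** Let $A\subseteq U$ be independent. Say that a plan *favours* $A$ if, for every $a\in A$ and every cell $\tau\ni a$, we have $\varphi(\tau)=\tau\setminus\{a\}$ and $\psi(\tau)=a$ whenever these are defined.

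For a regular node whose type meets $A$, put $\gamma(j)=1/2$ if it has two chunks in $X_U$, and $\gamma(j)=1$ otherwise. Put $\gamma(j)=0$ for all other nodes. If the plan favours $A$, then (3) and Step 1 give

$$\sum_j\gamma(j)=\lambda^P(X_A)+O(\eta\nu).$$

The retained sets serving $X_A$ have total rate $\lambda^P(X_A)-O(\eta\nu)$. Their $\gamma$-weight is $1$ in shapes (a), (b) and (c), and $2$ in shape (d). Hence shape (d) carries small rate. Moreover, all but a small number of the nodes with $\gamma(j)>0$ occur in a set of shape (a), (b) or (c) serving $X_A$.

For an edge $e$, let $U_e$ consist of $e$ and the third vertices of all triangles on $e$. There is no $4$-clique, so every triangle inside $U_e$ contains $e$. Given $a\in U_e$, assign sides to these triangles as follows. A triangle containing $a$ gets the side opposite $a$. Any other triangle gets a side different from $e$. These sides are distinct.

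Consider the pairs $(a,e)$ with $a\in U_e$, omitting those with $a=h\in e$. Split them into $O(1)$ groups in which the sets $U_e$ are scattered and either every $a$ or no $a$ equals $h$. For one group, put $U=\bigcup U_e$ and let $A$ consist of the classes $a$. The assignments above extend to a plan that favours $A$. For each edge $e$ of the group, the only cell that meets $U$ in exactly $e$ is $e$ itself.

When $a\in e$, the relevant shape for a node of type $e$ is (b). When $a\notin e$, the relevant shape for a node of type $e\cup\{a\}$ is (c). Thus the following hold for regular nodes, with a small total number of exceptions.

- A node whose type is an edge has a *twin*, another regular node with the same support.
- If the type of a node is a triangle, each pair in its support is the support of a regular node.

**Step 5: The matchings.** Consider only regular nodes whose types are edges or triangles. Discard, in this order:

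1. all nodes of type $\tau$ at a chunk $u\notin X_h$ with $\delta_\tau(u)\ne0$;
2. edge nodes without a twin;
3. triangle nodes containing a pair that is not the support of a remaining edge node.

The first two operations discard a small number of nodes, by (8) and Step 4. They never separate twins. Each discarded edge node has a chunk outside $X_h$, at which only $O(1)$ triangle nodes remain after the first operation. So the third operation also discards a small number.

A chunk $u\notin X_h$ now has at most $g_\tau(u)$ nodes of type $\tau$. For an edge avoiding $h$, the remaining supports therefore form a partial matching. Extend it to a perfect matching. For an edge $\{h,a\}$, they form a partial function from $X_a$ to $X_h$. Extend it to a function $f_a$, and put $\mu_a(u)=|f_a^{-1}(u)|$ for $u\in X_h$.

For a cell $\tau\supseteq\{h,a\}$, at most $2\mu_a(u)$ nodes of type $\tau$ remain at $u\in X_h$. These upper bounds sum to $2N=\nu_\tau$. Hence $\|d_\tau-2\mu_a\|_1$, taken over $X_h$ and summed over all such $(\tau,a)$, is small.

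It follows that $\|\mu_a-\mu_b\|_1$, summed over the triangles $\{h,a,b\}$, is small. Applying (F4) at each $u$ gives a vector $\bar\mu$ for which $\sum_a\|\mu_a-\bar\mu\|_1$ is small. In (9) every target degree is $2$, so substitution shows that $|J|\,\|\bar\mu-1\|_1$ is small. Therefore $\sum_a\|\mu_a-1\|_1$ is small.

We can thus make every $f_a$ a bijection by changing a small number of values in total. Discard the triangle nodes affected by these changes.

Every remaining node of a triangle type $\tau$ is supported on a block of $\tau$, and a block supports at most two of them. The blocks of $\tau$ are disjoint, and exactly $3\nu_\tau/2$ chunks carry $\tau$. Since only a small number of nodes are missing, the number of violations is small. ∎

### E. Summary

A configuration without violations gives an optimal scheme. Conversely, any scheme near the bound $\nu$ gives a configuration with few violations. The error does not grow with the number of classes, which is what will yield a constant gap.

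## VI. Tests of Bounded Width Using Nonlocal Games

### A. Tests and Games

The following notion is a subgroup test in the sense of [10], with a restriction on its size.

**Definition 4.** A *test of width $r$* has a finite set $S$ of generators and a finite nonempty list of challenges. Challenge $i$ consists of a set $K_i$ of at most $r$ nonempty reduced words in $S\cup S^{-1}$, each of length at most $r$, and a family of accepted subsets of $K_i$.

An *action* assigns to each generator a permutation of a finite nonempty set $\Omega$. A point passes challenge $i$ if the words of $K_i$ that fix it form an accepted subset. The *failure probability* of the action is taken over a uniform challenge and a uniform point.

**Proposition 2.** *There are absolute constants $r$ and $\delta_0>0$, and an algorithm that maps a Turing machine to a test of width $r$, with the following properties. If the machine halts, some action has failure probability $0$. Otherwise, every action has failure probability at least $\delta_0$.*

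The notation in the rest of this section is local to it. A *tailored game* has a finite set of questions and a rational distribution on pairs $e=(x,y)$ of questions. Answers to $x$ lie in $\mathbb F_2^{\Lambda_x}$, and some of their coordinates are declared *readable*. Each $e$ has a set $\mathcal A_e$ of accepted answer pairs. Fixing all readable coordinates must cut $\mathcal A_e$ down to an affine subspace or to the empty set. Call the nonempty pieces *fibres*.

A *strategy* gives each question a projective measurement $(E^x_a)_a$ on a common finite-dimensional Hilbert space. Its value is

$$\mathbb E_e\sum_{(a,b)\in\mathcal A_e}\operatorname{tr}(E_a^xE_b^y),$$

where $\operatorname{tr}$ is the normalized trace.

**Theorem 3** (Bowen, Chapman and Vidick [11, Theorem 1.1]). *An algorithm maps each Turing machine to a tailored game with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, there is a strategy of value $1$ such that:*

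- *$E_a^x$ and $E_b^y$ commute whenever the pair $(x,y)$ has positive probability;*
- *each $\sum_a(-1)^{a_i}E_a^x$ is a signed permutation matrix, and is diagonal when coordinate $i$ is readable.*

We shorten the checks of this game by a Hadamard encoding. The method follows classical linearity testing and proof checking [12], [13], and their quantum versions [14], [15]. The additional requirement here is that the honest strategy must still consist of signed permutations.

### B. Approximate Representations

Write $\|Z\|^2=\operatorname{tr}(Z^*Z)$. We use the following case of a theorem of de la Salle [16]. If positive matrices $A_i$ sum to $I$ and $\sum_i\operatorname{tr}(A_i^2)\ge1-\zeta$, then some projective measurement $(E_i)$ on the same space has $\sum_i\|A_i-E_i\|^2\le9\zeta$. The next lemma is a standard consequence.

**Lemma 3.** *Let $f$ map a finite $\mathbb F_2$-vector space to real symmetric involutions, with $\mathbb E\|f(\alpha)f(\alpha')-f(\alpha+\alpha')\|^2\le\zeta$. Then some unitary representation $\pi$ of the same dimension has $\mathbb E\|f(\alpha)-\pi(\alpha)\|^2=O(\zeta)$.*

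*Proof.* For each linear functional $\chi$, put $T_\chi=\mathbb E(-1)^{\chi(\alpha)}f(\alpha)$. Fourier expansion gives $\sum T_\chi^2=I$ and $\sum\operatorname{tr}(T_\chi^3)\ge1-\zeta/2$. Also $\sum\operatorname{tr}(T_\chi^4)\le1$. Expanding the nonnegative sum $\sum\|T_\chi-T_\chi^2\|^2$ shows that it is at most $\zeta$, and that $\sum\operatorname{tr}(T_\chi^4)\ge1-\zeta$.

Apply de la Salle's theorem to $(T_\chi^2)$, and put $\pi(\alpha)=\sum(-1)^{\chi(\alpha)}E_\chi$. By Parseval's identity, $\mathbb E\|f-\pi\|^2=\sum\|T_\chi-E_\chi\|^2=O(\zeta)$. ∎

### C. Proof of Proposition 2

**Signed permutations.** Represent a matrix symbol $Z$ by two generators $p_Z$ and $s_Z$. An action defines a signed permutation matrix by $Z\mathbf e_v=\pm\mathbf e_{p_Zv}$ for $v\in\Omega$, with the minus sign exactly when $s_Z$ moves $v$.

Whether $YZ\mathbf e_v=\pm T\mathbf e_v$, and with which sign, is determined by which of the words

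$$p_T^{-1}p_Yp_Z,\qquad s_Z,\qquad p_Z^{-1}s_Yp_Z,\qquad s_T$$

fix $v$. Thus a challenge of bounded width can check a bounded number of such identities at $v$. We reduce the words and omit the empty ones.

Conversely, signed permutation matrices on $\Omega$ give an action on $\Omega\times\mathbb F_2$. Here $p_Z$ permutes the first coordinate, and $s_Z$ flips the second wherever the sign is negative. This action defines two copies of the original matrices.

**The test.** For $e=(x,y)$, let $\mathcal B_e$ be the space of functions $\mathcal A_e\to\mathbb F_2$ that are affine on each fibre. Let $\mathcal C_e$ be the subspace of functions that are constant on each fibre. A vector $\alpha\in\mathbb F_2^{\Lambda_x}$ defines the element $(a,b)\mapsto\alpha\cdot a$ of $\mathcal B_e$, and similarly for $y$.

Introduce symbols $P_x(\alpha)$ and $Q_e(F)$, for $F\in\mathcal B_e$. A challenge samples $e$ from the game. It then samples, uniformly and independently, $F,F'\in\mathcal B_e$, $g\in\mathcal C_e$, vectors $\alpha,\alpha'$ for $x$, and two such vectors for $y$. Writing $Q=Q_e$, it checks the following on $\mathbf e_v$.

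1. Every symbol occurring below squares to $I$.
2. $Q(F)Q(F')=Q(F+F')$ and $P_x(\alpha)P_x(\alpha')=P_x(\alpha+\alpha')$, and likewise for $y$.
3. $Q(F+\alpha)=Q(F)P_x(\alpha)$, and likewise for $y$. Also $Q(F+g)=Q(F)Q(g)$ and $Q(F+1)=-Q(F)$.
4. $Q(g)\mathbf e_v=\pm\mathbf e_v$. If the sign is positive, $Q(F'+gF)=Q(F')$. If it is negative, $Q(F'+gF)=Q(F')Q(F)$.

Repeating challenges makes their distribution uniform. The width is an absolute constant.

**The halting case.** Take the strategy in Theorem 3, and put

$$P_x(\alpha)=\sum_a(-1)^{\alpha\cdot a}E_a^x,\qquad Q(F)=\sum_{(a,b)\in\mathcal A_e}(-1)^{F(a,b)}E_a^xE_b^y.$$

The products $E_a^xE_b^y$ are orthogonal projections, and they vanish outside $\mathcal A_e$. Their sum over one fibre is a diagonal projection that commutes with every $P_x(\alpha)$ and $P_y(\beta)$. On its range, $Q(F)$ equals $\pm P_x(\alpha)P_y(\beta)$ for some $\alpha$ and $\beta$, because $F$ is affine on that fibre.

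Hence $Q(F)$ is a signed permutation matrix and $Q(g)$ is diagonal. All four checks follow from the definitions.

**The other case.** Consider an action, and let $\varepsilon_e$ be its failure probability conditioned on $e$. For each symbol $Z$, the basis vectors fixed by $Z^2$ span a $Z$-invariant subspace. Replace $Z$ by the identity on the other basis vectors. All symbols are now symmetric involutions.

Write $\approx$ for equality up to mean squared error $O(\varepsilon_e)$. Check 1 bounds the changes just made. So the identities in checks 2 and 3 hold with $\approx$, and check 4 gives

$$Q(F'+gF)\approx Q(F')\Big(\frac{I+Q(g)}2+Q(F)\frac{I-Q(g)}2\Big).$$

Lemma 3 supplies representations $\pi_e\approx Q$ and $\pi_x\approx P_x$. We choose $\pi_x$ once for each question. Let $(E^x_a)$ be its spectral measurement.

Each of $F+\alpha$, $F+g$, $F+1$ and $F'+gF$ is uniform on $\mathcal B_e$. Check 3 therefore gives

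$$\pi_x(\alpha)\approx\pi_e(\alpha),\qquad Q(g)\approx\pi_e(g),\qquad\pi_e(1)\approx-I.$$

We may now replace $Q$ by $\pi_e$ in the identity from check 4. On the eigenspace of $\pi_e$ belonging to a functional $\chi$, that identity reads $\chi(gF)=\chi(g)\chi(F)$. Both sides are bilinear in $(g,F)$. A nonzero bilinear form over $\mathbb F_2$ is nonzero on at least a quarter of all pairs. So, outside eigenspaces of total trace $O(\varepsilon_e)$,

$$\chi(1)=1,\qquad\chi(gF)=\chi(g)\chi(F)\quad\text{for all }g,F.$$

Such a $\chi$ takes the value $1$ on the indicator $g_0$ of some fibre, since these indicators sum to $1$. Then $\chi(F)=\chi(g_0F)$. Thus $\chi$ is a linear functional on the affine functions of that fibre, with $\chi(1)=1$. It is therefore evaluation at a point of $\mathcal A_e$.

Let $(\Pi_a)$ and $(\Pi'_b)$ be the spectral measurements of $\pi_e$ on the vectors for $x$ and for $y$. We have shown that

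$$\sum_{(a,b)\in\mathcal A_e}\operatorname{tr}(\Pi_a\Pi_b')\ge1-O(\varepsilon_e).$$

Parseval's identity gives $\sum_a\|E_a^x-\Pi_a\|^2=O(\varepsilon_e)$. For projections, $E-\Pi=E(E-\Pi)+(E-\Pi)\Pi$. The Cauchy–Schwarz inequality then gives $\sum_a\operatorname{tr}|E_a^x-\Pi_a|=O(\sqrt{\varepsilon_e})$. The same holds for $y$.

Replacing the two measurements in turn, we see that the strategy $(E_a^x)$ wins on $e$ with probability $1-O(\sqrt{\varepsilon_e})$. Its value is therefore at least $1-O(\sqrt{\mathbb E\,\varepsilon_e})$. By Theorem 3, the failure probability $\mathbb E\,\varepsilon_e$ is at least an absolute positive constant. ∎

### D. Summary

Halting is now expressed by checks of bounded size on permutations, with a constant gap.

## VII. From Tests to Storage Using a Geometric Approach

### A. Triangulating a Test

**Proposition 3.** *From a test of width $r$ one can compute a $\Delta$-frame and a family of permitted labels for each class, with the following properties. Both $\Delta$ and the implied constant depend only on $r$.*

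1. *An action with failure probability $0$ gives a balanced permitted labelling and a configuration without violations.*
2. *A permitted labelling and a configuration with at most $\delta mN$ violations give an action with failure probability $O(\delta)$.*

We use the expander replacement of [17] and the familiar correspondence between permutation actions and coverings of complexes; see [18] for approximate coverings.

For every number of vertices there is a multigraph of bounded degree whose edge expansion is bounded below by an absolute positive constant [19]. Exhaustive search finds one, and we delete its loops. Summing the expansion inequality over level sets gives, for every real function $f$,

$$\sum_i|f(i)-\operatorname{median}f|=O\Big(\sum_{\text{edges }ii'}|f(i)-f(i')|\Big).\tag{10}$$

*Proof.* **The base graph.** Create a class $b_i$ for each challenge $i$. For each generator $s$ occurring in that challenge, create a $4$-cycle $C_{i,s}$ through $b_i$, using three new classes.

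For each $s$, take an expander on the challenges that use $s$. Take one further expander on all challenges. For each edge $ii'$ of each expander, create a *connector* class adjacent to $b_i$ and $b_{i'}$. The resulting base graph is bipartite, with all the $b_i$ on one side.

Join a new class $h$ to all the $b_i$ and all connectors. For each connector $y$ adjacent to $b_i$, declare $\{h,b_i,y\}$ a triangle.

**The walks.** A word $w\in K_i$ gives a *word walk* at $b_i$, which follows the cycles $C_{i,s}$ in the order and direction in which the letters act.

A connector between $b_i$ and $b_{i'}$ that belongs to a generator $s$ gives a *comparison walk*. This walk goes around $C_{i,s}$, crosses the connector, goes backwards around $C_{i',s}$, and crosses back. All these walks have bounded length, at least $4$, and none immediately retraces an edge.

For each walk $v_0,\dots,v_L=v_0$, add new classes $z_0,\dots,z_L,o$. Add the following triangles together with their sides, where $0\le j<L$. The second column gives the assignment for (F3).

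| Triangle | Assigned side |
|---|---|
| $\{v_j,v_{j+1},z_j\}$ | $\{v_{j+1},z_j\}$ |
| $\{v_{j+1},z_j,z_{j+1}\}$ | $\{z_j,z_{j+1}\}$ |
| $\{o,z_j,z_{j+1}\}$ | $\{o,z_j\}$ |
| $\{o,z_L,z_0\}$ | $\{o,z_L\}$ |
| $\{v_0,z_0,z_L\}$, the *closing triangle* | $\{z_0,z_L\}$ |

For each word walk and each $p\in\{1,2,3\}$, add three more triangles $\alpha_p,\beta_p,\gamma_p$, called *flaps*. They stand on the edges $\{v_0,z_0\}$, $\{z_0,z_L\}$ and $\{z_L,v_0\}$, respectively. Each has a new third vertex.

**The frame conditions.** Every base class lies on boundedly many walks, so (F1) holds. The number $m$ of classes is at most a constant times the number of challenges.

For (F3), assign to each flap a side at its new vertex, and to each hub triangle the side opposite $h$. Condition (F4) follows from (10) for the expander on all challenges and the triangle inequality, since each $b_i$ has boundedly many connectors.

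Colour the base graph with $1$ and $2$, giving the $b_i$ colour $1$. Give $h$ colour $3$. Alternate $3$ and $4$ along $z_0,\dots,z_{L-1}$, give $z_L$ colour $2$, and give $o$ colour $1$. A new flap vertex has only two neighbours, so it can also be coloured.

The neighbourhoods of $h$, of $o$ and of the new flap vertices contain no $3$-clique. Any $4$-clique would therefore consist of two adjacent classes $z_j,z_{j'}$ and two base classes. But such $z_j,z_{j'}$ have only one common base neighbour, because the walk never immediately retraces an edge. This proves (F2).

**The permitted labels.** Call a triangle *compulsory* unless it is a flap or the closing triangle of a word walk. Every label must contain all compulsory triangles at its class. For a word walk, a label at $z_0$ must contain both or neither of $\alpha_p,\beta_p$. A label at $z_L$ must contain both or neither of $\beta_p,\gamma_p$.

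A label at $b_i$ *certifies that $w$ fixes* if it contains the closing triangle of $w$. It *certifies that $w$ moves* if, for some $p$, it contains the flap $\alpha_p$ of $w$ but not the flap $\gamma_p$. We require that, for some accepted subset of $K_i$, the label certifies that the words in the subset fix and the other words move.

**Proof of 1).** Make every class a copy of $\Omega$. On the base and hub edges use identity matchings, except that the last edge of $C_{i,s}$ carries the permutation $s$.

For a walk, match $z_j$ to $v_j$ by the permutation of the first $j$ steps, and to $v_{j+1}$ by that of the first $j+1$ steps. Use identity matchings among $z_0,\dots,z_L,o$. Every compulsory triangle then closes at every point. The closing triangle of $w$ closes at the fixed points of $w$, and we label those points with it.

Properly $3$-colour the nontrivial cycles of the permutation $w$, with colour sets $F_1,F_2,F_3$. Match each new flap vertex so that its triangle closes everywhere. Put the three flaps of index $p$ on the triples that contain a point of $F_p$ in $z_0$ or $z_L$. In $b_i$, the flap $\alpha_p$ then marks $F_p$, while $\gamma_p$ marks the disjoint set $wF_p$. All labels are permitted and there are no violations.

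**Proof of 2).** Put $\Omega=X_h$. Identify each $X_{b_i}$ with $\Omega$ through its matching to the hub. Following the matchings around $C_{i,s}$ defines a permutation $\pi_{i,s}$ of $\Omega$.

For a walk and a starting point, the argument below inspects boundedly many pairs $(u,\tau)$. Matchings are bijections, so each pair is inspected boundedly often. We may therefore assume that no inspected pair is a violation, at the price of $O(\delta mN)$ exceptions in total.

Start at $u\in X_{v_0}$. Follow the walk, and in parallel follow the path $v_0,z_0,\dots,z_L$. By the first two rows of the table, the points reached in $v_j$ and $z_j$ are matched for every $j$. By the next two rows, the points reached in $z_0$ and $z_L$ are matched to each other. So the walk has the same endpoint as the short route $v_0,z_0,z_L,v_0$.

If $u$ carries the closing triangle, this endpoint is $u$. If $u$ carries $\alpha_p$, the label conditions along the short route force the endpoint to carry $\gamma_p$. In that case it differs from $u$ when $u$ does not carry $\gamma_p$. Thus the certificates are correct. Apart from the exceptions, every point passes challenge $i$ under the permutations $\pi_{i,s}$.

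The hub triangles make the crossing of a connector agree with the identity of $\Omega$, again apart from the exceptions. The closing triangles of comparison walks are compulsory. Hence $\pi_{i,s}$ and $\pi_{i',s}$ disagree at $O(\delta mN)$ points, summed over all $s$ and all edges $ii'$ of the expander for $s$.

Apply (10) to each entry of these permutation matrices. For each $s$, let $\pi_s$ be the $\pi_{i,s}$ nearest to the entrywise median in $\ell_1$ distance. The total number of disagreements between the $\pi_{i,s}$ and the $\pi_s$ is $O(\delta mN)$. Words have bounded length, so the action $(\pi_s)$ has failure probability $O(\delta)$. ∎

### B. Proof of Theorem 1

Take $r$ and $\delta_0$ from Proposition 2. Theorem 2 and part 2) of Proposition 3 turn a scheme satisfying the hypotheses of Theorem 2 into an action with failure probability $O(\eta)$. The implied constant is now absolute. Fix a rational $\eta\le1/8$ that makes this bound less than $\delta_0$. Put

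$$\varepsilon=\eta^6,\qquad c=\varepsilon/4,\qquad\zeta=\varepsilon/9.$$

Given a Turing machine, compute its test and its frame. A *profile* gives, for each class, a probability distribution on its permitted labels, such that every triangle has the same frequency in its three classes. The profiles form a rational polytope, possibly empty. Compute a finite list of rational profiles such that every profile is within total variation distance $\zeta$ of a listed one in every class.

For a listed profile with common denominator $L$, create $L$ objects in each class. Label them in the prescribed proportions. When objects are cut into $M$ chunks, each chunk inherits the label of its object, and $N=LM$. This labelling is balanced. Formula (3) then defines a demand set $\mathcal D$ on $k=mL$ objects, with one vector for each plan. Both $\mathcal D$ and $\nu/M$ are independent of $M$. Put

$$B=(1+\varepsilon/3)\,\nu/M.$$

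*Suppose the machine does not halt.* A scheme of cost at most $(1+2c)B$ has at most $(1+\varepsilon)\nu$ nodes. If it served $(1-2c)\mathcal D$, it would satisfy the hypotheses of Theorem 2. We would obtain an action with failure probability below $\delta_0$, which is impossible. So every listed instance is a No instance.

*Suppose the machine halts.* Propositions 2 and 3 give a configuration without violations, with some number $M$ of points in each class. Choose a listed profile within $\zeta$ of its profile, and take $L$ disjoint copies of the configuration. Identify the points with the chunks of the listed instance so that the labels disagree on at most $\zeta N$ chunks per class.

Use the scheme of Proposition 1 for this configuration. It has at most $(1+\zeta)\nu$ nodes, where $\nu$ refers to the listed instance, and it serves the required demand of every chunk whose labels agree. Add $2D_a$ copies of each other chunk of class $a$, at most $2\zeta\nu$ nodes in all. The resulting scheme serves $\mathcal D$ integrally at cost at most $(1+3\zeta)\nu/M=B$. So some listed instance is a Yes instance.

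Now suppose an algorithm distinguished the two cases, and run it in parallel on the finite list. Declare that the machine halts if some run answers Yes. Declare that it does not halt if all runs answer No. This procedure always terminates and decides the halting problem, a contradiction. ∎

## VIII. Ongoing and Open Problems

**1) Small fields.** Proposition 1 uses four distinct nonzero coefficients. Our theorem says nothing about $\rho_2$, $\rho_3$ or $\rho_4$.

**2) Bounded demands and few objects.** Demands outside the hub are bounded by an absolute constant, but the hub demands grow with the instance. Does a constant gap persist when all demands are bounded? Is the optimum computable for each fixed $k$?

**3) The best computable factor.** Our constant is very small. It would be useful to know the least factor within which some algorithm approximates $\rho$, and to identify natural families of regions for which the optimum is computable.

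## IX. Concluding Remarks

With a fixed field and a fixed number of chunks, covering a service rate region is a finite optimization problem. With unrestricted striping, its optimum cannot be approximated within a fixed factor $1+c$, either for arbitrary codes or for linear codes over a fixed field with at least five elements. The obstruction already appears in hybrids of replication and sums of at most three chunks, and it survives slack in both storage and demand. A design method with guarantees arbitrarily close to the optimum must therefore restrict the regions or the schemes that it considers.
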